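\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\Li}{\mathsf{L}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lim}{\operatorname{\overline{Lim}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Asymptotically Optimum Sequential Detection\\ Without an Indifference Zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential tests of $x=0$ against a $k$-dimensional parameter whose prior density is continuous and positive at the origin, in regular, locally asymptotically normal models. The false alarm probability is at most $\alpha$, the prior-averaged miss probability is at most $\beta$, and the stopping time may use all the data. As $\alpha,\beta\to0$ at arbitrary rates, we determine to first order all attainable pairs of expected sample sizes. For $k\ge2$ one test is asymptotically optimum under both hypotheses. For $k=1$ no test is, so the Wald--Wolfowitz property fails even to first order, and the trade-off is the same curve for every such model and prior. Stopping at constant thresholds of the Bayes factor is asymptotically suboptimum in every dimension. As an application we find the first-order optimum for scalar Gaussian joint detection and estimation with unrestricted stopping times, when the average power of the gains has a positive finite limit.
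\end{abstract}

\section{Introduction}

Let pairs $(y_n,h_n)$ arrive one at a time, with
\begin{equation}
y_n=h_n^\top x+w_n;\quad n=1,2,\ldots.
\label{eq:model}
\end{equation}
The noise $\{w_n\}$ is i.i.d.\ $\cN(0,\sigma^2)$. The gains $h_n\in\R^k$, the noise and $x$ are independent. We must choose between\\[2pt]
\hspace*{2em}$\Hyp_0:~x=0$,\\
\hspace*{2em}$\Hyp_1:~x\sim\varphi(x)$,\\[2pt]
and possibly estimate $x$ when we choose $\Hyp_1$.

For $k=1$ and Gaussian $\varphi$, Yilmaz, Moustakides and Wang (2013) found the fastest joint scheme among those whose stopping time depends on the gains alone. They imposed this restriction because the problem with a stopping time that also looks at $\{y_n\}$ appeared intractable, and Yilmaz, Li and Wang (2014) retained it. Two questions were thereby left open. How fast can an unrestricted scheme be? And is there a counterpart of the theorem of Wald and Wolfowitz (1948), by which one test minimizes the expected sample size under both hypotheses?

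We answer both questions to first order as the error probabilities vanish. The main obstacle turns out to be that $\Hyp_1$ contains values arbitrarily close to $0$. This obstacle is present whenever a sharp null is tested against a density that is positive at the null value, so we work with general regular models, specified by Assumptions i)--v) below.

Let $\alpha$ bound the false alarm probability and $\beta$ the miss probability averaged over $\varphi$. Let $f=\varphi(0)/\sqrt{\det I}$, where $I$ is the Fisher information per sample at $0$. We show that the least expected sample size under $\Hyp_0$ is asymptotic to $K_k(f/\beta)^{2/k}$. Here $K_k\in(2\pi,2\pi e)$ is the value of a Brownian stopping problem whose solution is the entry time into a convex set. Under $\Hyp_1$ the minimum is given by the explicit formula \eqref{eq:n1}. If $k\ge2$, one test attains both minima. \textit{If $k=1$, no test does}, and we identify the curve that bounds the attainable pairs. This curve depends on neither the model nor the prior.

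We also show that comparing the marginal likelihood ratio with two constants is never first-order optimum under $\Hyp_0$. This is the weight function test of Wald (1947), now widely used as the sequential Bayes factor design (Sch\"onbrodt et al.~(2017)). Finally we return to the scalar joint problem with combined cost at most $C$, for gains whose average power has a positive finite limit. As $C\to0$, lifting the restriction on the stopping time saves a factor of order $\log(1/C)$ under $\Hyp_0$ and of order $1/C$ under $\Hyp_1$.

For separated hypotheses, simultaneous asymptotic optimality is a recurring conclusion; see Schwarz (1962), Kiefer and Sacks (1963), Lai (1981) and Fellouris and Tartakovsky (2013). The asymptotic theory of joint detection and estimation by Reinhard, Fau\ss\ and Zoubir (2021) likewise rests on exponential decay of the posterior probability of a wrong hypothesis, which does not hold here under $\Hyp_0$. Reinhard and Zoubir (2026) survey that area.

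Without separation, the best understood problem is that of the \textit{sign} of a parameter, treated by Chernoff (1961), Bickel and Yahav (1972), Lai (1988) and Ekstr\"om and Vaicenavicius (2015). There the boundary point is not a hypothesis of its own. For a sharp null, the theory of tests of power one does not charge for sampling under $\Hyp_0$; see Farrell (1964), Robbins (1970), Pollak (1978), Lerche (1986) and Agrawal, Ram and Ramdas (2025). Johnson et al.~(2022) do charge for it, and solve the Bayes problem for Brownian motion at fixed costs for a class of drift laws. To our knowledge, the attainable sample sizes in our setting have not been determined before. The reduction to a Brownian experiment follows the approach of Bickel and Yahav (1972) and Le Cam (1986); see also Adusumilli (2023).

We now describe the general model. The data generate a filtration $\{\cF_n\}$ and have law $\Pro^x$, where $x$ ranges over a Borel set $\Theta\subseteq\R^k$ with $0$ in its interior. On each $\cF_n$ these laws are equivalent, with jointly measurable likelihood ratio $\ell_n(x)=d\Pro^x/d\Pro^0$ and $\ell_0=1$. We write $\Pro_0=\Pro^0$ and $\Pro_1=\int\Pro^x\varphi(x)\,dx$, so that the Bayes factor is $\Li_n=\int\ell_n(x)\varphi(x)\,dx$. In model \eqref{eq:model} all probabilities are conditional on the gain sequence. By a linear change of parameter we take $I$ to be the identity. We put $\bar x=\min\{|x|,1\}$.

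\medskip
{\sc Assumptions:} i)~The density $\varphi$ is continuous at $0$ and $f=\varphi(0)>0$.

ii)~There is an adapted process $S_n\in\R^k$ such that, under $\Pro_0$ and as $\delta\to0$, the process $W^\delta_t=\delta S_{\lfloor t/\delta^2\rfloor}$ converges weakly to standard Brownian motion and, for all $\theta$ and $M$,
$$
\sup_{t\le M}\left|\log\ell_{\lfloor t/\delta^2\rfloor}(\delta\theta)-\theta^\top W_t^\delta+t|\theta|^2/2\right|\to0\quad\text{in probability}.
$$

iii)~There are adapted statistics $R_n\in[0,1]$ and constants $b,B>0$ such that
$$
\Pro^x(|R_n-\bar x|\ge\rho)\le Be^{-bn\rho^2}\quad\text{for all }x,\ n\text{ and }\rho>0.
$$

iv)~There is a Borel function $D(x)\ge b\bar x^2$, bounded on bounded sets, with $D(x)\sim|x|^2/2$ as $x\to0$, such that $\log\ell_{n_j}(x_j)/(n_jD(x_j))\to1$ in $\Pro^{x_j}$-probability whenever $\{x_j\}$ is bounded and $n_j|x_j|^2\to\infty$.

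v)~For $x,x'$ in any bounded set, the total variation distance between $\Pro^x$ and $\Pro^{x'}$ on $\cF_n$ is at most a constant times $\sqrt n\,|x-x'|$.

\medskip
Thus we ask for local asymptotic normality, an exponentially accurate estimator, a law of large numbers and a smoothness condition. Independence of the observations is not required.

\section{Problem formulation}

A test is a pair $(T,d)$. The stopping time $T$ is finite almost surely under $\Pro_0$ and $\Pro_1$, and the decision $d\in\{0,1\}$ is $\cF_T$-measurable. External randomization is allowed. Define
$$
\cD(\alpha,\beta)=\{(T,d):\Pro_0(d=1)\le\alpha,\ \Pro_1(d=0)\le\beta\},\qquad
N_i=\inf_{\cD(\alpha,\beta)}\Exp_i[T],\quad i=0,1.
$$
We seek the asymptotic form of $N_0$ and $N_1$, and the limits of $(\Exp_0[T]/N_0,\Exp_1[T]/N_1)$ that can be attained as $\alpha,\beta\to0$. No relation between $\alpha$ and $\beta$ is imposed.

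The answer involves three quantities. The first is $\delta=(\beta/f)^{1/k}$, the scale of the signals we can afford to miss. The second is
$$
\lambda=\log(1/\alpha)\quad(k\ne2),\qquad \lambda=\log(1/\alpha)+\log\log(1/\beta)\quad(k=2).
$$
The third is
\begin{equation}
n_1=\begin{cases}
8f^2\lambda/\beta,&k=1,\\[2pt]
2\pi f\lambda\log(1/\beta),&k=2,\\[2pt]
\lambda\int\varphi(x)D(x)^{-1}dx,&k\ge3.
\end{cases}
\label{eq:n1}
\end{equation}

Before solving the problem we check the assumptions in three standard cases.

\begin{lemma}\label{lem:ex}
After normalization of the information, Assumptions ii)--v) hold for:

a) model \eqref{eq:model}, with any gain sequence for which $(n\sigma^2)^{-1}\sum_{i\le n}h_ih_i^\top$ has a positive definite limit $I$;

b) i.i.d.\ data from a minimal exponential family, with $\Theta$ a compact convex subset of the interior of the natural parameter space;

c) the $t$-test problem, in which the $y_n$ are i.i.d.\ $\cN(x\sigma,\sigma^2)$ with $\sigma$ unknown and $\cF_n$ is generated by $y_i/|y_1|$, $i\le n$.
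\end{lemma}

\begin{proof}
a) Let $U_n=\sum_{i\le n}h_ih_i^\top$ and $V_n=\sum_{i\le n}y_ih_i$. Then $\sigma^2\log\ell_n(x)=x^\top V_n-x^\top U_nx/2$. The process $S_n=V_n/\sigma^2$ has independent Gaussian increments, which gives ii). The least squares estimator has a Gaussian error with covariance $O(1/n)$, which gives iii); the finitely many $n$ with singular $U_n$ are absorbed in $B$. Under $\Pro^x$, $\log\ell_n(x)$ has mean asymptotic to $n|x|^2/2$ and variance twice its mean, which gives iv). Pinsker's inequality gives v).

b) Take for $S_n$ the centered sufficient statistic. Donsker's theorem and Taylor's formula give ii). On $\Theta$, $\bar x$ is a Lipschitz function of the mean parameter. Extend this function to $\R^k$ with values in $[0,1]$ and apply it to the sample mean; the Chernoff bound then gives iii). Chebyshev's inequality gives iv), with $D$ the Kullback--Leibler divergence, and Pinsker's inequality gives v).

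c) Let $\xi_n=\sum_{i\le n}y_i/(\sum_{i\le n}y_i^2)^{1/2}$, and let $\chi_n$ be the norm of an $n$-dimensional standard Gaussian vector. Polar coordinates give $\ell_n(x)=e^{-nx^2/2}\Exp[e^{s\chi_n}]$, evaluated at $s=x\xi_n$. By Gaussian concentration, $0\le\log\Exp[e^{s\chi_n}]-s\Exp[\chi_n]\le s^2/2$, and $\Exp[\chi_n]\sim\sqrt n$. This gives ii) with $S_n=\xi_n\Exp[\chi_n]$, and gives iv) when $x_j\to0$.

When $x_j\to x\ne0$, we have $x_j\xi_n/\sqrt n\to s=x^2/\sqrt{1+x^2}$. Laplace's method then yields
$$
n^{-1}\log\ell_n(x_j)\to-\tfrac12x^2+\max_{v>0}\left\{sv+\log v+\tfrac12(1-v^2)\right\}=\tfrac12\log(1+x^2)=D(x).
$$
For iii), note that $\bar x$ is a Lipschitz function of $\Pro^x(y_1>0)$ and use Hoeffding's inequality. Property v) is inherited from a).
\end{proof}

\section{Optimum solution}

We first solve a Brownian problem that contains no parameter of the model except $k$. We then show that it bounds the performance of every test, and construct tests that meet the bound. The last two subsections draw the conclusions.

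\subsection{Optimum Brownian boundary}

By a \textit{rule} we mean a stopping time $\tau$ of finite mean, on any filtered space that carries a standard $k$-dimensional Brownian motion $W$. It represents the time at which $\Hyp_0$ is accepted. Put
$$
Z_t(\theta)=e^{\theta^\top W_t-t|\theta|^2/2},\qquad q_\tau(\theta)=\Exp[Z_\tau(\theta)],\qquad
\Lambda(t,z)=(2\pi/t)^{k/2}e^{|z|^2/2t},
$$
with $\Lambda(0,z)=\infty$. Then $q_\tau(\theta)\le1$ is the probability that the rule ever stops when the drift is $\theta$. The miss probability is represented by
$$
\vol(\tau)=\int q_\tau(\theta)\,d\theta=\Exp[\Lambda(\tau,W_\tau)].
$$

A test can also accept $\Hyp_0$ much later, on events that are negligible under $\Pro_0$. We therefore consider \textit{pairs} $(\tau,a)$, where $a$ is an integrable function with $q_\tau\le a\le1$ almost everywhere. For $k=1$ the sample size under $\Hyp_1$ is represented by
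$$
J(a)=\int\frac{1-a(\theta)}{4\theta^2}\,d\theta.
$$
Wald's identity and Jensen's inequality give
\begin{equation}
q_\tau(\theta)\ge e^{-|\theta|^2\Exp[\tau]/2},
\label{eq:jensen}
\end{equation}
so $J(a)$ is finite for every pair. Define
\begin{align*}
K_k&=\inf\{\Exp[\tau]:\vol(\tau)\le1\},\\
F(u)&=\inf\left\{J(a):(\tau,a)\text{ is a pair},\ \Exp[\tau]\le u,\ \textstyle\int a\le1\right\}\qquad(k=1,\ u\ge K_1).
\end{align*}

We shall use three operations on pairs.

\textit{Scaling.} Passing to $(sW_{t/s^2},s^2\tau,a(s\theta))$ multiplies $\Exp[\tau]$, $\int a$ and $J(a)$ by $s^2$, $s^{-k}$ and $s$, respectively.

\textit{Mixing.} A coin toss at time $0$ produces convex combinations of these three functionals.

\textit{Taking limits.} Suppose that $\Exp[\tau_j]$ and $\int a_j$ are bounded. Along a subsequence, $(W,\tau_j)$ converges in law to some $(W,\tau)$, and $a_j\to a$ weak* in $L^\infty$. For $s_1,\ldots,s_l\le s<t$ and bounded continuous $\Psi$, the identity
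\begin{equation}
\Exp\left[\Psi(W_{s_1},\ldots,W_{s_l},\tau_j\wedge s)\,\{Z_t(\theta)-Z_s(\theta)\}\right]=0
\label{eq:mart}
\end{equation}
passes to the limit by uniform integrability. Hence every $Z(\theta)$ is a martingale in the right-continuous filtration generated by $(W_s,\tau\wedge s)$. So $W$ is a Brownian motion in that filtration and $\tau$ is a stopping time. By Fatou's lemma $(\tau,a)$ is a pair, and none of its three functionals exceeds the corresponding lower limit.

By a \textit{barrier} we mean a set
$$
\cS=\{(t,z):t\ge t_0,\ |z|\le g(t)\},
$$
where $t_0>0$ and $g$ is continuous, nondecreasing and positive on $(t_0,\infty)$. Almost surely, $(t,W_t)$ enters a barrier and its interior at the same time. Indeed, $g$ is positive at the entry time because $W_{t_0}\ne0$, and Brownian motion started in a closed ball enters the open ball at once. The entry time is therefore an almost surely continuous functional of the path.

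One barrier is $\{\Lambda\le1\}$, for which $g(t)^2=kt\log(t/2\pi)$. Its entry time $\tau_B$ will describe the Bayes factor test. We write $u_B=\Exp[\tau_B]$ and, for $k=1$, $v_B=J(q_{\tau_B})$.

\begin{lemma}\label{lem:values}
The infima $K_k$ and $F(u)$ are attained, and
$$
2\pi<K_k<u_B\le2\pi e.
$$
The function $F$ is finite, continuous, convex and strictly decreasing on $[K_1,\infty)$. It satisfies $F>1$ and $\log(F(u)-1)\sim-u/8$ as $u\to\infty$. Moreover $F(u_B)<v_B$.
\end{lemma}

\begin{proof}
For $\eta=\tau_B\wedge n$, Wald's identity and Jensen's inequality give
$$
k\Exp[\eta]=\Exp[|W_\eta|^2]\ge k\Exp[\eta\log(\eta/2\pi)]\ge k\Exp[\eta]\log(\Exp[\eta]/2\pi).
$$
Thus $u_B\le2\pi e$. Since $\Lambda(\tau_B,W_{\tau_B})=1$, we have $\vol(\tau_B)=1$. Taking limits shows that the infima are attained. Any rule with $\vol(\tau)\le1$ has $\Exp[|W_\tau|^2]>0$, so
$$
1\ge\vol(\tau)>\Exp[(2\pi/\tau)^{k/2}]\ge(2\pi/\Exp[\tau])^{k/2}.
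$$
Hence $K_k>2\pi$.

The function $F$ is finite and nonincreasing. It is convex by mixing and lower semicontinuous by taking limits, so it is continuous. For any $0\le a\le1$ with $\int a\le1$, split the integral $J(a)+\int a$ at $|\theta|=1/2$. The inner part is at least $1$, and we obtain
\begin{equation}
J(a)\ge1+\int_{|\theta|>1/2}\left(1-\frac1{4\theta^2}\right)a(\theta)\,d\theta.
\label{eq:bath}
\end{equation}
Together with \eqref{eq:jensen}, this shows that $F>1$ and $F(u)-1\ge e^{-u/8+o(u)}$.

For the reverse bound take $\tau=\inf\{t:|W_t|\le t/4-A\}$. Wald's identity, applied to $\tau\wedge n$, gives $\Exp[\tau]\le4A+4\sqrt{\Exp[\tau]}<\infty$. For $|\theta|\ge1/2$ we have $Z_\tau(\theta)\le e^{-A|\theta|}$. We may therefore take $a=1$ on $|\theta|\le1/2$ and $a=e^{-A|\theta|}$ elsewhere, so that $J(a)\le1$. Scaling by $s=\int a=1+2e^{-A/2}/A$ gives
$$
F\bigl(4A(1+o(1))\bigr)\le1+2e^{-A/2}/A\qquad(A\to\infty).
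$$
This proves the asymptotic formula. A convex function that decreases to $1$ without reaching it is strictly decreasing.

It remains to improve on $\tau_B$. For large $t$ consider the event
$$
E=\{\tau_B>t,\ 2\le\Lambda(t,W_t)\le3\},
$$
which has probability $p>0$. On $E$ the distance $|W_t|-g(t)$ is of order $\sqrt{t/\log t}$, while $g'$ is bounded for large arguments. Hence $A_t=\Exp[\tau_B-t\,|\,E]\to\infty$.

Let $\tau'=t$ on $E$ and $\tau'=\tau_B$ otherwise. Then $\Exp[\tau']=u_B-pA_t$ and $\vol(\tau')\le1+2p$. Also $q_{\tau'}\ge q_{\tau_B}$, because $\tau'\le\tau_B$. After scaling by $(1+2p)^{1/k}$, the volume is at most $1$ and the mean is at most $u_B-\Delta$, where $\Delta=p(A_t-8u_B)$ is positive for large $t$. So $K_k<u_B$.

For $k=1$, put $\kappa=F(u_B)-F(u_B+1)>0$. By convexity,
$$
F(u_B)+\kappa\Delta\le F(u_B-\Delta)\le(1+2p)v_B.
$$
Taking $t$ so large that $\kappa(A_t-8u_B)>2v_B$ gives $F(u_B)<v_B$.
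\end{proof}

The next lemma describes the optimum rules. The point of its proof is that the gain from continuing is a convex function of time and position jointly.

\begin{lemma}\label{lem:shape}
Let $(\tau,a)$ attain $F(u)$, or let $\tau$ attain $K_k$ and put $a=q_\tau$. Then $\tau$ is almost surely the entry time into a barrier with concave $g$, and for some $r\ge0$,
\begin{equation}
a(\theta)=\max\{q_\tau(\theta),\ind{|\theta|\le r}\}\quad\text{almost everywhere}.
\label{eq:a}
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for some $\nu>0$ and $r\ge0$, the rule $\tau$ minimizes
\begin{equation}
\Exp[\tau]+\int q_\tau(\theta)\omega(\theta)\,d\theta,\qquad\omega(\theta)=\nu\left(1-r^2/|\theta|^2\right)^+.
\label{eq:lagr}
\end{equation}
By scaling, every rule $\eta$ satisfies $\Exp[\eta]\ge K_k\vol(\eta)^{-2/k}$. A rule attaining $K_k$ therefore minimizes \eqref{eq:lagr} with $r=0$ and $\nu=2K_k/k$.

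A pair attaining $F(u)$ cannot be strictly improved in all three functionals. Since their joint range is convex, the pair minimizes $\nu_0\Exp[\tau]+\nu_1\int a+\nu_2J(a)$ for some $\nu_i\ge0$, not all zero. Stationarity under scaling gives $2\nu_0\Exp[\tau]+\nu_2J(a)=\nu_1\int a$, so $\nu_1>0$. Normalize $\nu_1=1$ and write $\nu_2=4r^2$. Pointwise minimization over $a$ gives \eqref{eq:a} and leaves the cost
$$
\nu_0\Exp[\tau]+\int q_\tau(\theta)(1-r^2/\theta^2)^+d\theta+4r.
$$
The integral is positive, and scaling can make it arbitrarily small. Hence $\nu_0>0$, and we may take $\nu=1/\nu_0$.

Now, for $t>0$ and any rule $\eta$, define
$$
\Gamma_\eta(t,z)=\int e^{\theta^\top z-t|\theta|^2/2}\{1-q_\eta(\theta)\}\,\omega(\theta)\,d\theta-\Exp[\eta].
$$
This is the reduction in the cost \eqref{eq:lagr} obtained by continuing from $(t,z)$ with $\eta$ instead of stopping. Let $G=\sup_\eta\Gamma_\eta$. Then $0\le G\le\nu\Lambda$, and $G$ is convex in $(t,z)$, hence continuous. It is also nonincreasing in $t$ and invariant under rotations of $z$. Put $\cS=\{G=0\}$.

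We have $\tau>0$ almost surely, because the cost is finite. The complement of $\cS$ is the union of the open sets $\{\Gamma_\eta>0\}$, and countably many of them suffice. If $(\tau,W_\tau)$ fell in one of these with positive probability, continuing there with an independent copy of $\eta$ would lower the cost. Hence $(\tau,W_\tau)\in\cS$ almost surely. In particular $\cS$ contains a point with $z\ne0$.

The function $q_{\tau_B}$ is rotation invariant and integrable, whereas $\int\omega=\infty$. So $\Gamma_{\tau_B}(t,z)\ge\Gamma_{\tau_B}(t,0)\to\infty$ as $t\to0$, and $\Gamma_{\tau_B}(t,z)\to\infty$ as $|z|\to\infty$. These facts and the properties of $G$ show that $\cS$ is a barrier with concave $g$.

Finally, let $(t,z)$ be interior to $\cS$ and let $\Exp[\eta]>0$. Then $\Gamma_\eta(t-\varepsilon,z)\le0$ for small $\varepsilon$. The integral in $\Gamma_\eta$ is either zero or strictly decreasing in $t$, so $\Gamma_\eta(t,z)<0$. Suppose that for some rational $t$ the event $\{\tau>t,\ (t,W_t)\in\operatorname{int}\cS\}$ had positive probability. Given this event and $W_t$, the remaining time $\tau-t$ is a rule of positive mean, so stopping at $t$ would lower the cost. Thus $\tau$ lies between the entry times into $\cS$ and into its interior, and these coincide.
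\end{proof}

\subsection{Lower bounds}

Consider any sequence of tests in $\cD(\alpha,\beta)$ with $\alpha,\beta\to0$. After passing to a subsequence we may assume that the functions $\theta\mapsto\Pro^{\delta\theta}(d=0)$, set to zero when $\delta\theta\notin\Theta$, converge weak* in $L^\infty(\R^k)$ to some $a$.

\begin{lemma}\label{lem:lower}
The limit satisfies $\int a\le1$. Furthermore:

a) If $u=\liminf\delta^2\Exp_0[T]$ is finite, there is a rule $\tau$ with $\Exp[\tau]\le u$ such that $(\tau,a)$ is a pair.

b) For $k=1$, $\liminf\Exp_1[T]/n_1\ge J(a)\ge1$. For $k\ge2$, $\liminf\Exp_1[T]/n_1\ge1$.
\end{lemma}

\begin{proof}
The miss constraint reads $\int\Pro^{\delta\theta}(d=0)\varphi(\delta\theta)\,d\theta\le f$. Restricting it to balls and using i) gives $\int a\le1$.

a) Along a subsequence with $\delta^2\Exp_0[T]\to u$, the pair $(W^\delta,\delta^2T)$ converges in law under $\Pro_0$ to some $(W,\tau)$. The variables $\ell_{\lfloor t/\delta^2\rfloor}(\delta\theta)$ are positive with mean one, and they converge in law to $Z_t(\theta)$, which has mean one. They are therefore uniformly integrable. Their martingale property gives \eqref{eq:mart} in the limit, so $\tau$ is a rule, and $\Exp[\tau]\le u$.

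By ii), $\ell_T(\delta\theta)$ converges in law to $Z_\tau(\theta)$. Since $\Pro_0(d=0)\to1$, Fatou's lemma gives
\begin{equation}
\liminf\Pro^{\delta\theta}(d=0)=\liminf\Exp_0[\ell_T(\delta\theta)\ind{d=0}]\ge q_\tau(\theta).
\label{eq:fatou}
\end{equation}
Hence $a\ge q_\tau$.

b) We use the change of measure argument of Lai (1981). Fix $\varepsilon\in(0,1)$ and let $n(x)=\lfloor(1-\varepsilon)\lambda/D(x)\rfloor$. Split an event $E\in\cF_{n(x)}$ according to whether $\log\ell_{n(x)}(x)$ exceeds $(1-\varepsilon^2)\lambda$. By iv),
\begin{equation}
\Pro^x(E)\le e^{(1-\varepsilon^2)\lambda}\Pro_0(E)+o(1),
\label{eq:com}
\end{equation}
uniformly in $E$ and in $x\ne0$ in a bounded set. For $k\ne2$, take $E=\{d=1,\,T\le n(x)\}$, for which $\Pro_0(E)\le e^{-\lambda}$. This gives
\begin{equation}
\Exp^x[T]\ge\frac{(1-\varepsilon)\lambda}{D(x)}\left\{1-\Pro^x(d=0)-o(1)\right\}.
\label{eq:point}
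\end{equation}

For $k\ge3$, integrate \eqref{eq:point} against $\varphi$ over a fixed annulus and use $\Pro_1(d=0)\to0$. Then let the annulus increase and $\varepsilon\to0$. For $k=1$, do the same over a fixed annulus in $\theta=x/\delta$. Since $n_1=8f\lambda/\delta$, the lower limit is at least $J(a)$, and $J(a)\ge1$ by \eqref{eq:bath}.

For $k=2$ we use the fact, which goes back to Farrell (1964), that the false alarm probability must be shared among many scales. Let $E_\rho=\{d=1,\ \rho^{-2}\le T\le2\lambda\rho^{-2}\}$. By Fubini's theorem,
$$
\int_0^\infty\Pro_0(E_\rho)\frac{d\rho}\rho\le\frac\alpha2\log(2\lambda).
$$
Call $\rho$ bad if $\Pro_0(E_\rho)>\lambda e^{-\lambda}$. As $\alpha e^\lambda=\log(1/\beta)$, the bad radii have $d\rho/\rho$-measure $o(\log(1/\beta))$.

Choose $\rho_0$ so that $D(x)\ge(1-\varepsilon)|x|^2/2$ and $\varphi(x)\le2f$ on $|x|\le\rho_0$. If $|x|=\rho\le\rho_0$ is not bad, then
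$$
\Pro^x(d=1,T\le n(x))\le\Pro^x(d=1,T<\rho^{-2})+\Pro^x(E_\rho\cap\{T\le n(x)\})=o(1).
$$
Here \eqref{eq:com} handles the second term, and \eqref{eq:com} with $\log(1/\alpha)$ in place of $\lambda$ handles the first. So \eqref{eq:point} holds for these $x$.

Over $\delta<|x|<\rho_0$, the integral of $\varphi/D$ is asymptotic to $4\pi f\log(1/\delta)\sim2\pi f\log(1/\beta)$. Removing the bad radii does not change this. The integral of $\Pro^x(d=0)\varphi/D$ over the same set is $O(\beta/\delta^2)=O(1)$. The claim follows.
\end{proof}

\subsection{Candidate test}

Fix a barrier $\cS$ whose entry time $\tau$ has finite mean and finite volume, and fix $r>0$. Define $a$ by \eqref{eq:a}. Let $M>\max\{t_0,r,1\}$ be such that $\Pro(\tau=M)=0$, and put
$$
m_*=\lfloor t_0/\delta^2\rfloor,\qquad m_j=\lceil2^jM/\delta^2\rceil\quad(j\ge0),\qquad
\psi(x)=\frac{\varphi(x)}{\Xi\,\bar x^2}\ind{|x|>r\delta/2},
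$$
where the constant $\Xi$ makes $\psi$ a probability density. Our test combines three stopping times:
\begin{align*}
T_1&=\inf\{n\le m_0:(\delta^2n,\delta S_n)\in\cS\text{ and }R_{m_*}\le M\delta\},\\
T_2&=\inf\{m_j:R_{m_j}\le r\delta\},\\
T_3&=\inf\left\{n:\textstyle\int\ell_n(x)\psi(x)\,dx\ge1/\alpha\right\}.
\end{align*}
It stops at $T=T_1\wedge T_2\wedge T_3$ and decides $d=1$ if and only if $T_3<T_1\wedge T_2$.

The time $T_1$ imitates the Brownian rule. Its condition on $R_{m_*}$, which is known before the barrier can be reached, guards against distant alternatives. The time $T_2$ ends the search when the signal is too weak to be worth detecting. The time $T_3$ is a mixture rule in the sense of Robbins (1970). As in Pollak (1978), its weights are tuned to the criterion. Here they favor the values of $x$ that take longest to detect.

We write $\Lim$ for $\limsup_{M\to\infty}\limsup_{\alpha,\beta\to0}$.

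\begin{lemma}\label{lem:upper}
The test satisfies $\Pro_0(d=1)\le\alpha$ and
$$
\Lim\frac{\Pro_1(d=0)}\beta\le\int a,\qquad
\Lim\delta^2\Exp_0[T]\le\Exp[\tau],\qquad
\Lim\frac{\Exp_1[T]}{n_1}\le\begin{cases}J(a),&k=1,\\1,&k\ge2.\end{cases}
$$
\end{lemma}

\begin{proof}
The false alarm bound is the maximal inequality for a positive martingale of mean one.

\textit{Miss probability.} Let $T_1'$ be $T_1$ without the condition on $R_{m_*}$. By ii), uniform integrability and continuity of the entry time,
\begin{equation}
\Pro^{\delta\theta}(T_1'<\infty)\to\Exp[Z_\tau(\theta)\ind{\tau\le M}].
\label{eq:T1}
\end{equation}
The limit increases to $q_\tau(\theta)$ as $M\to\infty$. For $|\delta\theta|\le1$, Assumption iii) gives
\begin{equation}
\begin{aligned}
\Pro^{\delta\theta}(R_{m_*}>M\delta)&\le Be^{-bm_*\delta^2(M-|\theta|)^2},&&|\theta|<M,\\
\Pro^{\delta\theta}(T_2<\infty)&\le\textstyle\sum_{j\ge0}Be^{-b2^jM(|\theta|-r)^2},&&|\theta|>r,\\
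\Pro^{\delta\theta}(T_2>m_j)&\le Be^{-b2^jM(r-|\theta|)^2},&&|\theta|<r.
\end{aligned}
\label{eq:R}
\end{equation}
It also gives, for small $\delta$ and with constants $c,c'>0$ that do not depend on $M$,
\begin{equation}
\Pro^x(d=0)\le c'e^{-c\bar x^2/\delta^2},\qquad|x|\ge2M\delta.
\label{eq:far}
\end{equation}

Now $\Pro_1(d=0)/\beta=f^{-1}\int\Pro^{\delta\theta}(d=0)\varphi(\delta\theta)\,d\theta$. By \eqref{eq:T1}, the second line of \eqref{eq:R} and dominated convergence, the region $|\theta|<2M$ contributes at most $\int a$ to $\Lim$. For the remaining region use \eqref{eq:far}. Outside a fixed neighborhood of $x=0$ that bound is $o(\delta^k)$, and inside a small one $\varphi\le2f$. The upper limit of this part is thus at most $2c'\int_{|\theta|\ge2M}e^{-c|\theta|^2}d\theta$, which vanishes as $M\to\infty$.

For later use, let $E=\{T_1\wedge T_2\le m_0\}$. From \eqref{eq:T1} and \eqref{eq:R},
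\begin{equation}
\Lim\Pro^{\delta\theta}(E^c)\le1-a(\theta),\qquad|\theta|\ne r.
\label{eq:early}
\end{equation}

\textit{The null and weak signals.} We have $T\le(T_1\wedge m_0)+(T_2-m_0)$. By the last line of \eqref{eq:R}, for $|x|\le r\delta/2$,
$$
\delta^2\Exp^x[T_2-m_0]\le\sum_{j\ge0}(2^{j+1}M+1)Be^{-b2^jMr^2/4},
$$
which vanishes as $M\to\infty$. Also
$$
\limsup\delta^2\Exp_0[T_1\wedge m_0]\le\Exp[\tau\wedge M]+MBe^{-bt_0M^2}.
$$
This proves the bound under $\Hyp_0$. It also shows that the region $|x|\le r\delta/2$ contributes $O(\delta^{k-2})=o(n_1)$ to $\Exp_1[T]$.

\textit{The remaining signals.} We claim that
\begin{equation}
\int_{|x|>r\delta/2}\Exp^x\left[\left(T_3-\lambda/D(x)\right)^+\right]\varphi(x)\,dx=o(n_1).
\label{eq:claim}
\end{equation}
Choose $\rho_*\le1/2$ with $f/2\le\varphi\le2f$ on $|x|\le2\rho_*$. Let $\rho_i=2^ir\delta/2$ for $0\le i\le i_*$, where $i_*$ is the last index with $\rho_i\le\rho_*$. Define the shells $A_i=\{\rho_i<|x|\le2\rho_i\}$ for $i<i_*$, and $A_{i_*}=\{|x|>\rho_{i_*}\}$.

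On $A_i$ we have $\rho_i\le\bar x=O(\rho_i)$. The weights $p_i=\int_{A_i}\psi$ are of exact order $\rho_i^{k-2}/\Xi$, and $\Xi\lambda$ is of exact order $n_1$. For $k\ne2$ the weights decrease geometrically from one end of the range. For $k=2$ they are all of order $1/\log(1/\beta)$. In both cases $\lambda_i=\log(1/(\alpha p_i))$ satisfies
\begin{equation}
\sum_ip_i(\lambda_i-\lambda)^2=O(1).
\label{eq:levels}
\end{equation}

Let $\mathsf Q$ be the joint law of $x$ and the data when $x$ has density $\psi$, and put $Y=\bar x^2T_3/\lambda$. The integral in \eqref{eq:claim} equals $\Xi\lambda\,\Exp_{\mathsf Q}[(Y-\bar x^2/D(x))^+]$. It suffices to show that $Y$ is bounded in $L^2(\mathsf Q)$ and that this positive part tends to zero in probability.

On $\{T_3>n\}$, the likelihood ratio of $\mathsf Q(\cdot\,|\,x\in A_i)$ to $\Pro_0$ on $\cF_n$ is below $e^{\lambda_i}$. Therefore, by iii),
$$
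\mathsf Q(T_3>n\,|\,x\in A_i)\le\mathsf Q(R_n<\rho_i/2\,|\,x\in A_i)+e^{\lambda_i}\Pro_0(R_n\ge\rho_i/2)\le2Be^{\lambda_i-bn\rho_i^2/4}.
$$
The conditional second moment of $\rho_i^2T_3$ is thus $O(\lambda_i^2)$. The $L^2$ bound follows from \eqref{eq:levels}.

For convergence in probability we may restrict to $|x|\le H$, because $\Xi$ is bounded below and so the densities $\psi$ are tight. Divide each $A_i\cap\{|x|\le H\}$ into $O(\lambda^k)$ cells of diameter at most $\rho_i/\lambda$. The cells of $\psi$-mass below $p_i\lambda^{-k-1}$ have total mass $O(1/\lambda)$ and may be ignored.

Fix $\varepsilon>0$, and for $x\in A_i$ take $n=\lceil(1+\varepsilon)\lambda/D(x)\rceil=O(\lambda/\rho_i^2)$. By v), the $\psi$-average of $\Pro^{x'}$ over the cell of $x$ is within $O(\lambda^{-1/2})$ of $\Pro^x$ in total variation on $\cF_n$. Its likelihood ratio to $\Pro_0$ is therefore at least $\ell_n(x)/2$, with $\Pro^x$-probability $1-O(\lambda^{-1/2})$. By iv) and \eqref{eq:levels}, with $\mathsf Q$-probability tending to one on $|x|\le H$,
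$$
\log\left(\alpha\int\ell_n(x')\psi(x')\,dx'\right)\ge\log\ell_n(x)-\lambda_i-(k+1)\log\lambda-\log2>0.
$$
On that event $T_3\le n$. Since $\varepsilon$ is arbitrary and $\bar x^2/D(x)\le1/b$, the claim \eqref{eq:claim} follows.

For $k\ge2$ we are done, since $\lambda\int_{|x|>r\delta/2}\varphi/D\sim n_1$. For $k=1$ we use
$$
T\le\left(T_3-\frac\lambda{D(x)}\right)^++\frac\lambda{D(x)}\left(\mathbf 1_{E^c}+\min\left\{\frac{m_0D(x)}\lambda,1\right\}\right).
$$
In the second term, the region $|x|>\rho_*$ contributes $O(\lambda)=o(n_1)$. In the rest substitute $x=\delta\theta$. After division by $n_1$, the integrand is dominated by a multiple of $\theta^{-2}\ind{|\theta|>r/2}$, and $m_0D(\delta\theta)/\lambda\to0$ for each $\theta$. Dominated convergence and \eqref{eq:early} give the bound $J(a)$.
\end{proof}

\subsection{Optimum performance}

The bounds of the last two subsections match, and this gives our main result.

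\begin{theorem}\label{th:main}
Let Assumptions i)--v) hold, and let $\alpha,\beta\to0$ along any sequence.

a) The least expected sample sizes satisfy
$$
N_0\sim K_k(f/\beta)^{2/k},\qquad N_1\sim n_1.
$$

b) If $k\ge2$, there are tests in $\cD(\alpha,\beta)$ with both $\Exp_0[T]\sim N_0$ and $\Exp_1[T]\sim N_1$.

c) If $k=1$ and $u,v$ are real numbers, there are tests in $\cD(\alpha,\beta)$ with
$$
\limsup\Exp_0[T]/N_0\le u\quad\text{and}\quad\limsup\Exp_1[T]/N_1\le v
$$
if and only if $u\ge1$ and $v\ge F(K_1u)$. In particular,
$$
\inf_{\cD(\alpha,\beta)}\max\left\{\frac{\Exp_0[T]}{N_0},\frac{\Exp_1[T]}{N_1}\right\}\to\gamma_*>1,
$$
where the absolute constant $\gamma_*$ is the root of $F(K_1\gamma)=\gamma$. Moreover, $\Exp_1[T]\sim N_1$ forces $\Exp_0[T]/N_0\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower} along subsequences. Every sequence of tests satisfies $\liminf\delta^2\Exp_0[T]\ge K_k$ and $\liminf\Exp_1[T]/n_1\ge1$. For $k=1$, the bound $\limsup\delta^2\Exp_0[T]\le K_1u$ implies $\liminf\Exp_1[T]/n_1\ge F(K_1u)$.

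Conversely, take a pair that attains $K_k$ if $k\ge2$, or $F(K_1u)$ if $k=1$. It has the form given by Lemma~\ref{lem:shape}. Scale it by some $s>1$, so that $\int a<1$. If $r=0$, replace $r$ by a positive number small enough to keep $\int a<1$; this does not increase $J(a)$.

By Lemma~\ref{lem:upper}, for large fixed $M$ the candidate test belongs to $\cD(\alpha,\beta)$ once $\alpha$ and $\beta$ are small. The upper limits of its two normalized sample sizes exceed the lower bounds by as little as we wish, if $s$ is close to $1$ and $M$ is large. A diagonal choice of $s$, $r$ and $M$ attains the bounds. This proves a) and b) for $k\ge2$. For $k=1$, part a) follows by taking $u=1$ and by letting $u\to\infty$, and then the equivalence in c) follows as well.

The last two statements hold because $F$ is continuous, decreasing and everywhere greater than $1$.
\end{proof}

We next locate the Bayes factor test within this region. It stops when $\Li_n$ first leaves an interval $(A,A')$ with $0<A<1<A'$, and it accepts $\Hyp_0$ if $\Li_T\le A$.

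\begin{theorem}\label{th:bf}
Let Assumptions i)--v) hold and let $\alpha,\beta\to0$. For any thresholds that place the Bayes factor test in $\cD(\alpha,\beta)$,
$$
\liminf\Exp_0[T]/N_0\ge u_B/K_k>1.
$$
If $k=1$, then also $\liminf\Exp_1[T]/N_1\ge v_B>F(u_B)$. In that case $\cD(\alpha,\beta)$ contains tests that are asymptotically faster by a fixed factor under both hypotheses at once.
\end{theorem}

\begin{proof}
We first show that under $\Pro_0$, as $\delta\to0$ and jointly with $W^\delta$,
\begin{equation}
\Li_{\lfloor t/\delta^2\rfloor}/(f\delta^k)\Rightarrow\Lambda(t,W_t),\quad\text{uniformly on compact subsets of }[1,\infty).
\label{eq:laplace}
\end{equation}
Split the integral $f^{-1}\int\ell_n(\delta\theta)\varphi(\delta\theta)\,d\theta$ at $|\theta|=H$.

The inner part differs from a Riemann sum of mesh $\varepsilon$ by a martingale. By v), the $L^1$ norm of this martingale at time $M/\delta^2$ is $O(\varepsilon)$ for fixed $H$ and $M$. Doob's inequality and ii) show that the inner part converges to $\int_{|\theta|\le H}Z_t(\theta)\,d\theta$.

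The outer part is a nonnegative martingale. At time $m=\lfloor\delta^{-2}\rfloor$, its expectation on the event $\{R_m\le H\delta/2\}$ equals
$$
(f\delta^k)^{-1}\int_{|x|>H\delta}\Pro^x(R_m\le H\delta/2)\varphi(x)\,dx.
$$
By iii), the upper limits of this quantity and of $\Pro_0(R_m>H\delta/2)$ vanish as $H\to\infty$. The maximal inequality now gives \eqref{eq:laplace}.

Let $T_A=\inf\{n:\Li_n\le A\}$, which is finite $\Pro_0$-almost surely by \eqref{eq:laplace}. We have
\begin{equation}
\beta\ge\Pro_1(d=0)=\Exp_0[\Li_{T_A}\ind{d=0}],\qquad\Pro_0(d=0)\to1.
\label{eq:miss}
\end{equation}
If $A\ge A_0>0$ along a subsequence, then $\Li_{T_A}\ge\min_{n\le T_{A_0}}\Li_n>0$, which contradicts $\beta\to0$. So $A\to0$.

Use \eqref{eq:laplace} with $\delta_A=(A/f)^{1/k}$ and $m=\lfloor\delta_A^{-2}\rfloor$. The martingale property and Markov's inequality give $\Pro_0(T_A\le m)\le2\Pro_0(\Li_m\le2A)$. This tends to zero because $\Lambda(1,z)\ge\sqrt{2\pi}>2$. Hence
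$$
(W^{\delta_A},\ \delta_A^2T_A,\ \Li_{T_A}/A)\Rightarrow(W,\tau_B,1).
$$
By \eqref{eq:miss}, $A\le\beta(1+o(1))$. Since $\Pro_0(T=T_A)\to1$, Fatou's lemma gives the first assertion.

The test also belongs to $\cD(\alpha,A)$, so Lemma~\ref{lem:lower} applies with $A$ in place of $\beta$. As in \eqref{eq:fatou}, every weak* limit satisfies $a\ge q_{\tau_B}$. Since $\int a\le1=\vol(\tau_B)$, we get $a=q_{\tau_B}$. Part b) of that lemma and $A\le\beta(1+o(1))$ give the bound $v_B$.

The strict inequalities come from Lemma~\ref{lem:values}. By continuity there is $u'\in(K_1,u_B)$ with $F(u')<v_B$, and Theorem~\ref{th:main}c) supplies the faster tests.
\end{proof}

\subsection{Optimum joint detection and estimation}

We return to model \eqref{eq:model} with $k=1$, in its original units, and let $\varphi$ be the $\cN(\mu_x,\sigma_x^2)$ density. Fix a gain sequence with $U_n/(n\sigma^2)\to I\in(0,\infty)$, so that $f=\varphi(0)/\sqrt I$. For a triplet $(T,d,\hat x)$ we impose the combined constraint of Yilmaz, Moustakides and Wang (2013), conditionally on the gains:
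\begin{equation}
c_0\Pro_0(d=1)+c_1\Pro_1(d=0)+c_e\int\Exp^x\left[(\hat x-x)^2\ind{d=1}+x^2\ind{d=0}\right]\varphi(x)\,dx\le C.
\label{eq:cost}
\end{equation}
Here $c_0,c_1>0$ and $c_e\ge0$. Let $N_i(C)$ be the infimum of $\Exp_i[T]$ over all triplets that satisfy \eqref{eq:cost}. Let $\mathsf T$ be their optimum gain-adapted stopping time. Given the gains, it is the smallest fixed sample size at which \eqref{eq:cost} can be met.

\begin{theorem}\label{th:joint}
In this setting, as $C\to0$,
$$
N_0(C)\sim\frac{K_1f^2c_1^2}{C^2},\qquad
N_1(C)\sim\frac{8f^2c_1\log(1/C)}{C},\qquad
\mathsf T\sim\frac{8f^2c_1^2\log(1/C)}{C^2}.
$$
Part c) of Theorem~\ref{th:main} holds for the triplets satisfying \eqref{eq:cost}, with $N_i(C)$ in place of $N_i$.
\end{theorem}

\begin{proof}
Constraint \eqref{eq:cost} implies $(T,d)\in\cD(C/c_0,C/c_1)$, so the lower bounds follow from Theorem~\ref{th:main}.

For the upper bounds, take the candidate test with $\alpha=C/\log(1/C)$ and $\beta=C/c_1$. Fix $s$, $r$ and $M$ as in the proof of that theorem, so that $\limsup\Pro_1(d=0)/\beta<1$. When the test chooses $\Hyp_1$, continue if necessary until $m=\lceil C^{-1}\sqrt{\log(1/C)}\rceil$ samples have been taken, and report the posterior mean under $\Hyp_1$.

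This adds at most $m$ samples, which is negligible under both hypotheses. On $\{d=1\}$ the posterior variance is at most $\sigma^2/U_m=o(C)$. By \eqref{eq:far}, $\int x^2\Pro^x(d=0)\varphi(x)\,dx=O(\delta^3)=o(C)$. So \eqref{eq:cost} holds for small $C$, and the same diagonal choice applies.

The formula for $\mathsf T$ is a moderate deviation calculation of the kind made by Rubin and Sethuraman (1965). The least fixed-sample cost is nonincreasing in $n$, so it suffices to consider $n$ of order $C^{-2}\log(1/C)$. Let $z_C=\sqrt{2\log(1/C)}$. The sufficient statistic $\zeta=V_n/(\sigma\sqrt{U_n})$ is standard Gaussian under $\Hyp_0$. Under $\Hyp_1$ its density is asymptotic to $f/\sqrt n$, uniformly on $|\zeta|\le z_C$.

Accepting $\Hyp_0$ on this interval costs $2c_1fz_C/\sqrt n+o(C)$. Conversely, a detector with false alarm probability $O(C)$ can reject only on a part of $|\zeta|\le(1-\varepsilon)z_C$ of length $o(1)$. It therefore costs at least $(1-\varepsilon-o(1))\,2c_1fz_C/\sqrt n$. Solving $2c_1fz_C/\sqrt n=C$ gives the result.
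\end{proof}

{\sc Remark\,1:} The role of the dimension can be read from the integral $\int\varphi(x)|x|^{-2}dx$. For $k=1$, the time spent under $\Hyp_1$ is dominated by signals of size $\delta$, so it matters which of these are missed. The best choice is to miss exactly the weakest ones, but \eqref{eq:jensen} forbids such a sharp cutoff when $\Exp_0[T]=O(\delta^{-2})$. For $k\ge2$, signals of size $\delta$ account for a vanishing share of that time, and the conflict disappears.

{\sc Remark\,2:} In model \eqref{eq:model} the lower bounds apply even to schemes that know the whole gain sequence, while the candidate test needs no model for it. The limit $I$ can be replaced by $U_m/(m\sigma^2)$ after a pilot of $m$ samples, where $m\to\infty$ and $m=o(\min\{\delta^{-2},\log(1/\alpha)\})$. Given the gains, this is a deterministic sequence converging to $I$, and the formulas in Lemma~\ref{lem:ex}a) verify the assumptions uniformly along it.

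{\sc Remark\,3:} Theorem~\ref{th:main} also determines the Bayes risk. Take prior probabilities $\pi_0,\pi_1>0$, unit loss for an error and cost $c\to0$ per sample. The least risk is asymptotic to
$$
\min_\beta\left\{c\pi_0K_k(f/\beta)^{2/k}+\pi_1\beta\right\}
=\left(1+\frac k2\right)(\pi_1f)^{\frac2{k+2}}\left(\frac{2\pi_0K_kc}k\right)^{\frac k{k+2}}.
$$
The lower bound follows from part a). For the upper bound take $\alpha=c$ and the minimizing $\beta$, for which $n_1=o(N_0)$. The order $c^{k/(k+2)}$ replaces the order $c\log(1/c)$ of the theory for separated hypotheses.

{\sc Remark\,4:} Our results are first-order asymptotic statements. They concern a null hypothesis that is simple, or is made simple by invariance. We have no closed form for $K_k$, $F$ or the optimum boundaries. They are determined by the stopping problem \eqref{eq:lagr}, whose state is $(t,|W_t|)$, so a single numerical solution for each $k$ and each point of the trade-off serves every model and prior.

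\end{document}
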